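# Online stabilization of unknown switched linear systems whenever a model-based controller exists

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online data-driven controllers for switched systems are usually certified only under slow switching. We show that this restriction is unnecessary for discrete-time linear systems with finitely many unknown modes, a measured state and an unobserved switching signal. Over any shift-invariant class of signals, including arbitrary switching, one fixed controller exponentially stabilizes the system whenever a controller that knows the modes can, with the same infimal decay rate. It gives practical stability under disturbances of known bound. A second design uses noise-free data, the signal class, the number $M$ of modes, and bounds on the mode norms and on the model-based transient. For fixed bounds and target rate, its overshoot is $\exp(O(M(n+m)\ln 2M))$ with $n$ states and $m$ inputs. For $m=n\ge4$, this exponent is worst-case optimal among deterministic controllers up to the logarithm. These two designs are not computationally efficient. For controllable modes and noise-free data, a randomized design that needs only linear algebra almost surely achieves any prescribed rate once the average dwell time exceeds $n$. This threshold cannot be lowered.

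## 1 Introduction

Direct data-driven control computes a feedback law from measured trajectories. For a time-invariant linear plant, one sufficiently rich experiment is enough [2,3]. A switched plant is harder, because its samples come from several modes and carry no labels.

Rotulo, De Persis and Tesi [1] address this difficulty by solving a semidefinite program on a sliding window of closed-loop data. Their main theorem gives exponential stability for controllable modes when the probing signal is small and the dwell time is large. The dwell time must be at least $2(mn+m+n)$ and must also exceed a threshold that depends on the unknown matrices.

Later online results keep a restriction of this kind. Liu et al. [4] extend the scheme to small disturbances and obtain practical stability under slow switching. Eising et al. [5] allow average dwell-time and activation-time conditions, but need labelled offline data for every mode. Supervisory methods start from a given finite set of candidate controllers [6,7], and the guarantee for time-varying plants in [6] requires infrequent changes or slow drift. In [8], dwell times are computed from data and enforced by the learner.

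For arbitrary switching, data-driven designs use offline experiments and a common Lyapunov function of prescribed form [9,10]. Model-based stabilizability under arbitrary switching is characterized in [11]. To our knowledge, no earlier result shows that online learning from one unlabelled trajectory is possible under every switching constraint for which model-based stabilization is possible.

*Our contribution*

We replace the sufficient condition of [1, Thm. 2] by a necessary and sufficient one. Throughout, the modes are finite in number, the state is measured, and the switching signal is hidden and belongs to a shift-invariant class.

(i) With noise-free data and the prior information in Assumption 1, any rate slower than the assumed model-based rate is achieved with overshoot $\exp(O(M(n+m)\ln 2M))$ (Theorem 2). Neither controllability nor a dwell time is required. For $m=n\ge4$, no deterministic controller improves the worst-case order of the exponent by more than the logarithm (Proposition 1).

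(ii) A controller that knows only $n$, $m$ and a disturbance bound handles every system that is stabilizable with known modes. It attains the optimal infimal decay rate, up to a residual proportional to that bound (Theorem 3). Its overshoot is finite but not explicit.

(iii) For controllable modes and noise-free data, as in [1], a tractable randomized controller almost surely achieves any prescribed rate under average dwell time greater than $n$ (Theorem 4). Dwell time $n$ can be insufficient even when the modes are known (Proposition 2).

Several tools are borrowed. The counting argument in (i) is weighted majority [12] with the splitting of hypotheses used by Auer and Long [13]. Superposition of controllers appears in [11], where past modes are observed, and weighting of simulated policies appears in [14]. The new step is to choose the coefficients so that superposition remains valid when the modes are both hidden and unknown. The search in (ii) follows Mårtensson [15] and Fu and Barmish [16]. Design (iii) uses state-proportional probing as in [1] and mode detection by consistency as in [5]. Proposition 1 adapts the single-mode lower bound of Chen and Hazan [17].

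Section 2 states the problem. Section 3 describes the controllers and Section 4 analyzes them. Section 5 contains an application and the lower bounds, and Section 6 concludes. Lemmas 2–5 are proved in the Appendix.

## 2 Preliminaries and problem statement

### 2.1 Notation

We write $\mathbb N$ for the non-negative integers and $[k,l]$ for an interval of integers. The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm. The open ball with center $x$ and radius $\gamma$ is $\mathbb B(x,\gamma)$. A matrix $[A\ B]$ is called controllable if the pair $(A,B)$ is.

### 2.2 Model-based control of switched systems

Consider

$$x(k+1)=A_{\sigma(k)}x(k)+B_{\sigma(k)}u(k)=\theta_{\sigma(k)}z(k),\tag{1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $z:=(x,u)$, $\theta_i:=[A_i\ B_i]$ and $\sigma:\mathbb N\to\mathcal I:=[1,M]$. Put $\theta:=(\theta_1,\dots,\theta_M)$.

A *switching class* is a nonempty set $\mathcal S$ of signals such that $\sigma\in\mathcal S$ implies $\sigma(\cdot+1)\in\mathcal S$. Let $\mathcal S[H]$ be the finite set of words $(\sigma(0),\dots,\sigma(H-1))$ with $\sigma\in\mathcal S$. Any $H$ consecutive values of a signal in $\mathcal S$ form such a word.

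A switching instant is a time $k\ge1$ with $\sigma(k)\ne\sigma(k-1)$. The class $\mathcal S_\tau$ of dwell time $\tau$ consists of the signals whose switching instants are at least $\tau$ apart, so $\mathcal S_1$ is arbitrary switching. The class with average dwell time $\tau_a$ and chatter bound $N_0$ allows at most $N_0+(l-k)/\tau_a$ switching instants in each $[k+1,l]$ [18].

A *controller* is a sequence of maps $u(k)=\pi_k(x(0),\dots,x(k))$. No regularity is imposed. A *model-based* controller may depend on $\theta$ and $\mathcal S$, but it does not observe $\sigma$.

**Definition 1.** The *optimal rate* $\rho(\theta,\mathcal S)$ is the infimum of the numbers $\lambda>0$ for which some model-based controller and some constant $C$ give $\|x(k)\|\le C\lambda^k\|x(0)\|$ for all $x(0)$, $\sigma\in\mathcal S$ and $k$. We call $\theta$ *$(\kappa,\lambda_0)$-stabilizable over $\mathcal S$* if some model-based controller gives

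$$\|z(k)\|\le\kappa\lambda_0^k\|x(0)\|\qquad\text{for all }x(0),\ \sigma\in\mathcal S,\ k.\tag{2}$$

We use one classical fact.

**Lemma 1** (Heymann [19]). If $(A,B)$ is controllable and $g\in\mathbb R^m$ satisfies $Bg\ne0$, then $(A+BG,Bg)$ is controllable for some $G\in\mathbb R^{m\times n}$.

### 2.3 Problem formulation

Every data-driven controller competes in Definition 1. Hence $\rho(\theta,\mathcal S)<1$ is necessary for exponential stabilization uniformly over $\mathcal S$, and no rate below $\rho(\theta,\mathcal S)$ is achievable.

**Problem 1.** Without knowledge of $\theta$ or $\sigma$, and without offline data, stabilize (1) whenever $\rho(\theta,\mathcal S)<1$, at rates arbitrarily close to $\rho(\theta,\mathcal S)$. Bound the overshoot caused by learning.

## 3 Online data-driven control

All three controllers divide time into consecutive blocks. Inside a block we use the local time $t=0,1,\dots$ and write $\xi$ for the state at its start.

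### 3.1 Superposition of candidate controllers

The first design uses the following information.

**Assumption 1.** The designer knows $M$, $\mathcal S$ and constants $L\ge1$, $\kappa\ge1$, $\lambda_0\in(0,1)$ such that $\theta$ belongs to

$$\Theta:=\{\vartheta:\ \max_i\|\vartheta_i\|\le L,\ \ \vartheta\text{ is }(\kappa,\lambda_0)\text{-stabilizable over }\mathcal S\}.$$

Fix a target rate $\lambda\in(\lambda_0,1)$. Let the block length $H$ be the least positive integer satisfying the first relation below, and define $\Gamma$ by the second:

$$\kappa\lambda_0^H\le\tfrac12\lambda^H,\qquad \Gamma:=\kappa(L/\lambda)^H.\tag{3}$$

The controller keeps a finite list of *hypotheses*. A hypothesis $h$ consists of:

- a set $D_h$ of labelled samples $(i,z,y)\in\mathcal I\times\mathbb R^{n+m}\times\mathbb R^n$;
- a model $\theta^h\in\Theta$ that *fits* $D_h$, meaning $\theta^h_iz=y$ for all $(i,z,y)\in D_h$;
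- a controller $\pi^h$ that achieves (2) for $\theta^h$;
- the weight $w_h:=(2HM)^{-|D_h|}$.

We let $\pi^h$ return zero on every state history that its closed loop with $\theta^h$ cannot produce under a signal in $\mathcal S$. This does not affect (2). Initially the list has one hypothesis, with $D_h=\emptyset$. Write $W:=\sum_hw_h$, and let $\mathcal P$ be the finite set of all matrices $\theta_i^h$ in the list.

Given matrices $\phi_0,\phi_1,\dots$ in $\mathcal P$, each hypothesis has a *virtual trajectory* $z_h=(x_h,u_h)$ in the current block:

$$x_h(0)=\xi,\qquad u_h(t)=\pi^h_t(x_h(0),\dots,x_h(t)),\qquad x_h(t+1)=\phi_tz_h(t).\tag{4}$$

The next lemma takes the place of persistence of excitation.

**Lemma 2.** There are coefficients $0<p_h\le2w_h/W$ with $\sum_hp_h=1$ such that, for all $t<H$, all $\phi_0,\dots,\phi_{t-1}\in\mathcal P$ and all $\alpha,\alpha'\in\mathcal P$,

$$(\alpha-\alpha')\sum_hp_hz_h(t)=0\quad\Longrightarrow\quad(\alpha-\alpha')z_h(t)=0\ \text{ for every }h.\tag{5}$$

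*Control law.* At the start of the block, choose such coefficients. At each step, apply

$$u(t)=\sum_hp_hu_h(t).\tag{6}$$

After measuring $x(t+1)$, pick any $\phi_t\in\mathcal P$ with $\phi_tz(t)=x(t+1)$ and advance (4). If there is none, the block is *interrupted* and zero input is applied for its remaining steps.

*Update.* A hypothesis $h$ *explains* the block if some word $s\in\mathcal S[H]$ satisfies $\theta^h_{s_t}z(t)=x(t+1)$ for all $t<H$. The block is a *learning block* if $\|x(H)\|>\lambda^H\|\xi\|$.

The list changes only after a learning block. Each $h$ that does not explain that block is then replaced by its *children*. It has one child for each $(t,i)\in[0,H-1]\times\mathcal I$ such that $\theta^h_iz(t)\ne x(t+1)$ and some member of $\Theta$ fits

$$D_h\cup\{(i,z(t),x(t+1))\}.$$

The child takes this sample set, one such model, and a controller for that model.

**Remark 1.** The matrix $\phi_t$ need not be the active mode. By (5), all matrices in $\mathcal P$ that agree with the measurement act identically on every virtual trajectory. One real trajectory therefore tests all hypotheses at once.

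### 3.2 Control without prior information

The second design applies to

$$x(k+1)=\theta_{\sigma(k)}z(k)+e(k),\qquad\|e(k)\|\le\delta,\tag{7}$$

and uses only $n$, $m$ and $\delta\ge0$.

A *table* of depth $0$ is empty. A table of depth $H\ge1$ is a finite nonempty list of entries $(O,u,\mathcal T')$. Here $O\subset\mathbb R^n$ is an open ball with rational center and radius, $u\in\mathbb Q^m$, and $\mathcal T'$ is a table of depth $H-1$.

To run a table, select the first entry whose ball contains the current state, or the first entry if there is none. Apply its input and continue with its subtable at the next step. To run a table *at scale* $R>0$, feed it $x/R$ and multiply the resulting inputs by $R$. At scale $0$, apply zero.

There are countably many tables. Fix a sequence of *candidates* $(\mathcal T_j,r_j)$, $j\ge1$, in which every pair formed by a table of positive depth and a rational number in $(0,1)$ occurs infinitely often. By inserting copies of a depth-one table with zero input, we arrange that $\mathcal T_j$ has depth $H_j\le j$ and contains only inputs of norm at most $j$.

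*Control law.* Initially all candidates are active. When a block starts at time $k$, let $\underline x(k)$ be the least value of $\|x\|$ at block starts up to and including $k$. The *eligible* candidates are the active candidate of least index and all active $j$ with

$$j^3\le k,\qquad j\delta\le\underline x(k).\tag{8}$$

Choose an eligible $j$ with the smallest $r_j$, and run $\mathcal T_j$ for $H_j$ steps at scale $R:=\max\{\|\xi\|,j\delta\}$.

*Update.* If the final state of the block has norm greater than $r_j^{H_j}R$, discard candidate $j$ permanently.

### 3.3 A tractable design for controllable modes

The third design applies to (1) and uses only $n$, $m$ and a target rate $\lambda\in(0,1)$. Draw $G\in\mathbb R^{m\times n}$ and $g\in\mathbb R^m$ once, with independent standard Gaussian entries. With $u=Gx+gv$ and $v$ scalar, system (1) becomes

$$x(k+1)=\bar\theta_{\sigma(k)}\zeta(k),\qquad\zeta:=(x,v),\qquad\bar\theta_i:=[A_i+B_iG\ \ B_ig].$$

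The *deadbeat gain* of a controllable single-input matrix $[A\ b]$ is the unique row $K$ with $(A+bK)^n=0$.

*Control law.* Keep a library $\mathcal L$ of controllable $n\times(n+1)$ matrices, initially empty, and a counter $j$, initially $1$. The current block has length $j$, and

$$v(t)=K(t)x(t)+2^{-j^3}\|\xi\|\,\varepsilon(t),\tag{9}$$

where the $\varepsilon(t)$ are fresh independent variables, uniform on $(-1,1)$. For $t\ge1$, take the first $\alpha\in\mathcal L$ with $\alpha\zeta(t-1)=x(t)$. If it exists and its deadbeat gain has norm at most $2^j$, let $K(t)$ be that gain. In all other cases, including $t=0$, set $K(t)=0$.

*Update.* The block *fails* if $\|x(j)\|>\lambda^j\|\xi\|$. In that case, for each $t\in[0,j-n-1]$ for which the inverse exists, compute

$$[x(t+1)\ \cdots\ x(t+n+1)]\,[\zeta(t)\ \cdots\ \zeta(t+n)]^{-1}\tag{10}$$

and append it to $\mathcal L$ if it is controllable. Then increase $j$ by one.

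Windows that contain a switch may add false models. The controller does not need to recognize or remove them.

## 4 Stability analysis

For each design, we bound the number of blocks in which the state fails to contract and the growth within each such block.

### 4.1 An explicit bound on the cost of learning

Consider a block of the controller of Section 3.1. Let $\beta$ be the fraction of $W$ carried by the hypotheses that do not explain it.

**Lemma 3.** Under Assumption 1,

$$\|z(t)\|\le\kappa L^t\|\xi\|\quad(t<H),\qquad\|x(H)\|\le\kappa L^H\|\xi\|,\tag{11}$$

$$\|x(H)\|\le(\kappa\lambda_0^H+2\beta\kappa L^H)\|\xi\|.\tag{12}$$

Thus the state contracts unless a fixed fraction of the weight is refuted.

**Theorem 1.** Let Assumption 1 hold and apply the controller of Section 3.1 to (1). For every $x(0)$ and every $\sigma\in\mathcal S$, the list is never empty and the number of learning blocks is at most

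$$F:=8\,\Gamma M(n+m)\ln(2HM).$$

**Proof.** We bound $W$ from below and from above.

Call $h$ *truthful* if the true $\theta$ fits $D_h$ and, for each $i$, the vectors $z$ with label $i$ in $D_h$ are linearly independent. A truthful hypothesis has $|D_h|\le M(n+m)$. The initial hypothesis is truthful.

Suppose that a truthful $h$ is replaced. The true mode word $s$ of the block lies in $\mathcal S[H]$, and $h$ does not explain the block. Hence, for some $t$ and $i=s_t$,

$$\theta^h_iz(t)\ne x(t+1)=\theta_iz(t).$$

The matrix $\theta^h_i-\theta_i$ vanishes on the vectors with label $i$ in $D_h$, so $z(t)$ is outside their span. Moreover, $\theta\in\Theta$ fits $D_h\cup\{(i,z(t),x(t+1))\}$. The child $(t,i)$ therefore exists and is truthful. By induction the list always contains a truthful hypothesis, and

$$W\ge(2HM)^{-M(n+m)}.\tag{13}$$

In a learning block, (3) and (12) give $\lambda^H<\lambda^H/2+2\beta\kappa L^H$, that is, $\beta>1/(4\Gamma)$. A replaced hypothesis has at most $HM$ children, which together carry at most half its weight. So the update multiplies $W$ by at most $1-\beta/2\le e^{-1/(8\Gamma)}$. Since $W=1$ initially, $W\le e^{-f/(8\Gamma)}$ after $f$ learning blocks. Comparison with (13) gives $f\le F$. ∎

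**Theorem 2.** Let Assumption 1 hold and let $\lambda\in(\lambda_0,1)$. The closed loop of (1) with the controller of Section 3.1 satisfies

$$\|z(k)\|\le\mu\lambda^k\|x(0)\|,\qquad\mu:=\Gamma^{F+1},$$

for all $x(0)$, $\sigma\in\mathcal S$ and $k$. In particular,

$$\ln\mu\le c\,M(n+m)\ln(2M),$$

where $c$ depends only on $L,\kappa,\lambda_0,\lambda$.

**Proof.** Consider $\lambda^{-k}\|x(k)\|$ at block starts. By (11), a learning block multiplies it by at most $\Gamma$. Any other block does not increase it. Theorem 1 gives $\|x(bH)\|\le\Gamma^F\lambda^{bH}\|x(0)\|$ for all $b\in\mathbb N$.

For $k=bH+t$ with $0\le t<H$, (11) gives

$$\|z(k)\|\le\kappa L^t\|x(bH)\|\le\Gamma\lambda^t\|x(bH)\|.$$

This proves the first claim. The second follows because $H$ and $\Gamma$ depend only on the four listed constants, and $\ln(2HM)\le(1+\log_2H)\ln(2M)$. ∎

**Remark 2.** Theorem 2 bounds the transient, not the computation. The list can become exponentially long, and fitting a model in $\Theta$ is in general a nonconvex problem.

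### 4.2 The optimal rate without prior information

A model-based controller may be discontinuous and may detect modes from arbitrarily small differences between measurements. The next lemma shows that it can nevertheless be replaced by a finite and robust one.

**Lemma 4.** If $r>\rho(\theta,\mathcal S)$, there are $\eta>0$ and a table of some depth $H\ge1$ which, applied to (7), gives $\|x(H)\|\le r^H$ whenever $\|x(0)\|\le1$, $\sigma\in\mathcal S$ and $\|e(t)\|\le\eta$ for all $t<H$.

**Theorem 3.** Apply the controller of Section 3.2 to (7). For every finite family $\theta$, every switching class $\mathcal S$ and every $\lambda$ with $\rho(\theta,\mathcal S)<\lambda<1$, there is a constant $\mu$, independent of $\delta$, such that

$$\|z(k)\|\le\mu\big(\lambda^k\|x(0)\|+\delta\big)\tag{14}$$

for all $x(0)$, $\sigma\in\mathcal S$, $k$ and all disturbances bounded by $\delta$. In particular, for $\delta=0$ this controller exponentially stabilizes (1), uniformly over $\mathcal S$, if and only if some model-based controller does.

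**Proof.** Choose a rational $r\in(\rho(\theta,\mathcal S),\lambda)$, and take $\eta$ and a table $\mathcal T$ from Lemma 4. Choose $j_*\ge1/\eta$ with $(\mathcal T_{j_*},r_{j_*})=(\mathcal T,r)$. Whenever $j_*$ runs at a positive scale $R$, the rescaled disturbance has norm at most $\delta/R\le1/j_*\le\eta$. At scale zero, the state remains zero. Hence $j_*$ is never discarded.

The least active index is therefore at most $j_*$. By (8), every candidate started by time $k$ has index at most

$$J(k):=\max\{j_*,\lfloor k^{1/3}\rfloor\}.$$

Let $L\ge1$ bound the norms $\|\theta_i\|$, and put $c_j:=(1+j)^2L^j$. In a block run by candidate $j$, we have $\|\xi\|\le R$, $\delta\le R$ and $\|u(t)\|\le jR$. Induction gives $\|z(t)\|\le(t+1)(1+j)L^tR$. Since $H_j\le j$,

$$\|z(t)\|\le c_jR\quad(t<H_j),\qquad\|x(H_j)\|\le c_jR.\tag{15}$$

Let $k_1\le\infty$ be the first block start at which $\|x\|<j_*\delta$. We treat the times before and after $k_1$ separately.

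*Before $k_1$.* At each block start, the chosen $j$ satisfies $j\le j_*$ or (8). In both cases $R=\|\xi\|$. By (15), the block multiplies $r^{-k}\|x(k)\|$ by at most $c_jr^{-j}$.

If the block starts at a time at least $j_*^3$, then $j_*$ is eligible and so $r_j\le r$. Such a block does not increase $r^{-k}\|x(k)\|$ unless its candidate is discarded.

Among the blocks started by time $k$, at most $j_*^3$ start before $j_*^3$, and at most $J(k)$ end with a discard. Applying (15) once more to the current block, we obtain for $k<k_1$ and $J=J(k)$

$$\|z(k)\|\le(c_Jr^{-J})^{j_*^3+J+1}\,r^k\|x(0)\|.$$

The logarithm of the first factor is $O(k^{2/3})$ as $k\to\infty$, with constants depending only on $j_*$, $L$ and $r$. Since $r<\lambda$, the right side is at most $\mu_1\lambda^k\|x(0)\|$ for some $\mu_1=\mu_1(j_*,L,r,\lambda)$.

*From $k_1$ on.* Now $\underline x(k)<j_*\delta$, so only indices $j\le j_*$ are eligible. At block starts, put $Y:=\max\{\|x\|,j_*\delta\}$. Then $R\le Y$, and $Y=j_*\delta$ at time $k_1$.

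A block without a discard does not increase $Y$. A block with a discard multiplies it by at most $c_{j_*}$, and there are at most $j_*-1$ such blocks. By (15), $\|z(k)\|\le c_{j_*}^{\,j_*}j_*\delta$ for all $k\ge k_1$.

The two estimates give (14). The last claim follows from (14) and Definition 1. ∎

**Remark 3.** With $\delta=0$, (14) shows that $\theta$ is $(\mu,\lambda)$-stabilizable over $\mathcal S$. So constants as in Assumption 1 exist exactly when $\rho(\theta,\mathcal S)<1$, and $\lambda_0$ can be any number in $(\rho(\theta,\mathcal S),1)$.

### 4.3 Controllable modes

We now return to the plants considered in [1].

**Assumption 2.** Every $(A_i,B_i)$ is controllable. There is an integer $H_0$, unknown to the designer, such that every word in $\mathcal S[H_0]$ contains $n+1$ equal consecutive letters.

The second condition holds for every average dwell time $\tau_a>n$ and every chatter bound $N_0$, and hence for $\mathcal S_{n+1}$. Indeed, a word of length $H_0$ without $n+1$ equal consecutive letters has at least $H_0/n-1$ switches. This exceeds $N_0+H_0/\tau_a$ for large $H_0$.

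**Lemma 5.** Let all $\bar\theta_i$ be controllable and fix $\sigma$. Consider a block of the controller of Section 3.3 with $\xi\ne0$. Suppose it contains two disjoint intervals of $n+1$ steps, on each of which $\sigma$ is constant. Let $[t_0,t_0+n]$ be the later one and $i$ its mode. Conditionally on the history before the block, almost surely:

(a) for $t\in[t_0,t_0+n]$, no $\alpha\in\mathcal L\setminus\{\bar\theta_i\}$ satisfies $\alpha\zeta(t)=x(t+1)$;

(b) the vectors $\zeta(t_0),\dots,\zeta(t_0+n)$ are linearly independent.

**Theorem 4.** Let Assumption 2 hold, let $\lambda\in(0,1)$, and apply the controller of Section 3.3 to (1). For almost every $(G,g)$ there is a constant $\mu=\mu(\theta,H_0,\lambda,G,g)$ such that, for each $x(0)$, with probability one over the probing signal,

$$\|z(k)\|\le\mu\lambda^k\|x(0)\|\qquad\text{for all }\sigma\in\mathcal S\text{ and all }k.$$

Moreover, $\rho(\theta,\mathcal S)=0$.

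**Proof.** The determinant of the controllability matrix of $\bar\theta_i$ is a polynomial in $(G,g)$, and it is not identically zero by Lemma 1. So almost every $(G,g)$ makes all $\bar\theta_i$ controllable. Fix such a pair. Let $K_i$ be the deadbeat gain of $\bar\theta_i$, let $\bar L\ge1$ bound the norms $\|\bar\theta_i\|$, and put $a_j:=\bar L(2+2^j)$.

In a block with counter $j$, (9) and induction give

$$\|x(t)\|\le a_j^t\|\xi\|,\qquad\|\zeta(t)\|\le a_j^{t+1}\|\xi\|.\tag{16}$$

Let $j_0$ be the least integer with

$$j_0\ge2H_0,\qquad2^{j_0}\ge\max_i\|K_i\|,\qquad j_0\ge3+\log_2(\bar L/\lambda).$$

For $j\ge j_0$ we have $2a_j/\lambda\le2^{j+2}\bar L/\lambda\le2^{j^2}$. Since $j\le 2^j$, this yields

$$j\,a_j^j\,2^{-j^3}\le\lambda^j.\tag{17}$$

Fix $x(0)$ and $\sigma\in\mathcal S$. A block with $\xi=0$ cannot fail, so consider one with $\xi\ne0$ and $j\ge j_0$. Lemma 5 applies because $j\ge2H_0$. The following statements hold almost surely.

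Suppose first that $\bar\theta_i\in\mathcal L$. By (a), $K(t)=K_i$ on $[t_0+1,t_0+n]$. The closed-loop matrices of these $n$ steps have product zero. Thus $x(j)$ consists only of the contributions of the $j$ probing terms. Each has norm at most $a_j^j2^{-j^3}\|\xi\|$, because every closed-loop matrix and every input vector $B_lg$ has norm at most $a_j$. By (17), the block does not fail.

Suppose instead that $\bar\theta_i\notin\mathcal L$ and the block fails. By (b), formula (10) with $t=t_0$ adds $\bar\theta_i$ to the library.

Consequently, at most $M$ blocks with $j\ge j_0$ fail. The counter never exceeds $\bar J:=j_0+M$, and there are fewer than $\bar J$ failures in total. By (16), each failure multiplies $\lambda^{-k}\|x(k)\|$ by at most $(a_{\bar J}/\lambda)^{\bar J}$. The current block contributes at most one more such factor. The claimed bound therefore holds with

$$\mu:=(1+\|G\|+\|g\|)\,(a_{\bar J}/\lambda)^{\bar J^2}.$$

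The bound at time $k$ depends on $\sigma$ only through a finite word. There are countably many such words, so almost surely it holds for all $\sigma\in\mathcal S$ and all $k$ simultaneously.

Finally, for each $x(0)$ fix one probing sequence for which this is true. This defines a controller as in Definition 1, so $\rho(\theta,\mathcal S)\le\lambda$. Since $\lambda$ is arbitrary, $\rho(\theta,\mathcal S)=0$. ∎

**Remark 4.** Almost surely the library holds at most $\bar J^2$ matrices, so the number of arithmetic operations per step is polynomial in $n$, $m$ and $\bar J$. This design relies on exact equality tests. However, since $\rho(\theta,\mathcal S)=0$, Theorem 3 also applies under Assumption 2, for every $\lambda\in(0,1)$ and disturbances of any known size. This weakens the switching conditions of both [1] and [4].

## 5 Case studies

### 5.1 The flight control system under arbitrary switching

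The F-18 model in [1] has two controllable modes:

$$A_1=\begin{bmatrix}0.977&0.097\\0.002&0.981\end{bmatrix},\quad B_1=\begin{bmatrix}-0.013&-0.004\\-0.171&-0.051\end{bmatrix},$$

$$A_2=\begin{bmatrix}0.852&0.088\\-0.753&0.878\end{bmatrix},\quad B_2=\begin{bmatrix}-0.106&-0.021\\-1.8143&-0.358\end{bmatrix}.$$

The guarantee in [1] needs a dwell time of at least $16$ steps. Theorem 4 needs $3$. Now take

$$K=\begin{bmatrix}0&0.5\\0&0\end{bmatrix},\qquad P=\begin{bmatrix}1&0.5\\0.5&1\end{bmatrix}.$$

To three decimals, the matrices $P-(A_i+B_iK)^\top P(A_i+B_iK)$ are

$$\begin{bmatrix}0.044&-0.028\\-0.028&0.109\end{bmatrix},\qquad\begin{bmatrix}0.349&0.474\\0.474&0.999\end{bmatrix}.$$

Both have least eigenvalue above $0.03$, far more than the rounding error. Hence $\rho(\theta,\mathcal S_1)<1$. By Theorem 3, the aircraft model is stabilized online under arbitrary switching, without knowledge of $\theta$, $K$ or $P$.

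### 5.2 The overshoot must be exponential in $Mn$

**Proposition 1.** Let $m=n\ge4$, $\mathcal S=\mathcal S_2$, $L=3$, $\kappa=2000$ and $\lambda_0=1/2$. For every $M$, every deterministic controller and every $x(0)\ne0$, there are $\theta\in\Theta$ and $\sigma\in\mathcal S_2$ such that

$$\sup_k\|x(k)\|\ge2^{M\lfloor n/2\rfloor}\|x(0)\|.$$

**Proof.** We first show that $\Theta$ contains every family with $B_i=I$ and $\|A_i\|\le2$. The norm bound is clear. If $x(0)=0$, use zero input. Otherwise apply

$$u(k)=-\hat A(k-1)x(k)+\varepsilon(k).$$

Here $\hat A(-1)=0$, and $\hat A(k)$ is any $A_i$ with $x(k+1)=A_ix(k)+u(k)$. Choose $\|\varepsilon(k)\|\le2^{-k-1}\|x(0)\|$ so that, whichever mode acts, $x(k+1)\notin\ker(A_a-A_b)$ whenever $A_a\ne A_b$. This excludes only finitely many proper affine subspaces. It ensures $\hat A(k)=A_{\sigma(k)}$ for $k\ge1$.

The closed loop is $x(k+1)=E_kx(k)+\varepsilon(k)$, where $E_k:=A_{\sigma(k)}-\hat A(k-1)$ has norm at most $4$. For $k\ge2$, at least one of $E_k$ and $E_{k+1}$ is zero, because the dwell time is $2$. So any four consecutive matrices $E_k$ have product zero, and

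$$\|x(k)\|\le\sum_{l=0}^34^l\,2^{-(k-l)}\|x(0)\|=585\cdot2^{-k}\|x(0)\|.$$

Since $\|z(k)\|\le3\|x(k)\|+\|\varepsilon(k)\|$, inequality (2) holds with the stated constants.

Now fix the controller in the statement and let $\ell:=\lfloor n/2\rfloor\ge2$. Activate the modes $1,\dots,M$ in turn for $\ell$ steps each, and then keep the last one. We construct $A_i$ during its interval, in local time.

Let $V_t:=\operatorname{span}\{x(0),\dots,x(t-1)\}$, with $V_0=\{0\}$. Write the component of $x(t)$ orthogonal to $V_t$ as $d_tq_t$, with $\|q_t\|=1$ and $d_t\ge0$. Thus $d_0=\|x(0)\|>0$.

Suppose that $t<\ell$, that $d_t>0$, and that $A_i$ has been fixed on $V_t$. Then $x(t+1)=y+d_tA_iq_t$, where $y$ is already determined. Since $2t+1<n$, there is a unit vector $b_t$ orthogonal to $V_{t+1}$ and to $b_0,\dots,b_{t-1}$. Choose its sign so that $b_t^\top y\ge0$, and set $A_iq_t:=2b_t$. Then

$$d_{t+1}\ge b_t^\top x(t+1)\ge2d_t.$$

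Finally set $A_i=0$ on $V_\ell^\perp$. Both $(q_t)$ and $(b_t)$ are orthonormal, so $\|A_i\|=2$. Each of the $M$ intervals multiplies the norm of the state by at least $2^\ell$. ∎

For these parameters and any fixed $\lambda\in(1/2,1)$, the best achievable $\ln\mu$ therefore lies between $M\lfloor n/2\rfloor\ln2$ and $2cMn\ln(2M)$.

### 5.3 Dwell time $n$ is not sufficient

**Proposition 2.** For every $n\ge1$ there are two controllable single-input modes with $\rho(\theta,\mathcal S_n)\ge2$.

**Proof.** Let $x_l$ denote the $l$-th coordinate. Take

$$x_l(k+1)=2x_{l+1}(k)\quad(l<n),\qquad x_n(k+1)=\pm2x_1(k)+u(k),$$

where the sign is the mode. Both modes are controllable. Allow switches only at multiples of $n$. For such a time $k$,

$$x_1(k+n)=2^{n-1}\big(\pm2x_1(k)+u(k)\big).$$

The input $u(k)$ does not depend on $\sigma(k)$, so one of the two signs gives $|x_1(k+n)|\ge2^n|x_1(k)|$. Starting from $x_1(0)\ne0$ and repeating this choice proves the claim. ∎

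## 6 Conclusions

For finitely many modes and a measured state, not knowing the modes changes neither the switching classes that can be stabilized nor the infimal decay rate. It does change the overshoot. Under Assumption 1 and with noise-free data, its logarithm is at most of order $M(n+m)\ln(2M)$, and order $Mn$ can be unavoidable. For controllable modes, average dwell time greater than $n$ is sufficient, and this threshold is sharp.

We leave open whether the factor $\ln(2M)$ can be removed and whether the explicit overshoot bound survives disturbances. An efficient design for general switching classes also remains open.

## Appendix

*Proof of Lemma 2.* Fix $t$, $\phi_0,\dots,\phi_{t-1}$, $\alpha$ and $\alpha'$. The vectors $y_h:=(\alpha-\alpha')z_h(t)$ are determined by (4) and do not depend on the coefficients. If they are not all zero, the equation $\sum_hq_hy_h=0$ defines a proper linear subspace of the vectors $q=(q_h)$.

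There are finitely many such subspaces, so they do not cover the open box $\prod_h(w_h,2w_h)$. Choose $q$ in the box and outside all of them, and put $p_h:=q_h/\sum_{h'}q_{h'}$. Then (5) holds and $0<p_h\le2w_h/W$. ∎

*Proof of Lemma 3.* Every virtual trajectory satisfies $\|z_h(t)\|\le\kappa L^t\|\xi\|$. Indeed, if its history up to time $t$ can occur in the closed loop of $\theta^h$ and $\pi^h$, this follows from (2). That case includes $t=0$. Otherwise $u_h(t)=0$, so $\|z_h(t)\|\le L\|z_h(t-1)\|$ and induction applies.

Until an interruption occurs,

$$z(t)=\sum_hp_hz_h(t).\tag{18}$$

This holds at $t=0$. It propagates by (6) and by $x(t+1)=\phi_tz(t)=\sum_hp_hx_h(t+1)$. After an interruption the input is zero, so the norm grows by at most a factor $L$ per step. Together with $\|x(H)\|\le L\|z(H-1)\|$, this proves (11).

If $\beta=1$, then (12) follows from (11). If $\beta<1$, some hypothesis explains the block, so there was no interruption. Let $h$ be any hypothesis that explains it, with word $s$. For each $t<H$ we have $(\theta^h_{s_t}-\phi_t)z(t)=0$. By (18) and (5),

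$$x_h(t+1)=\phi_tz_h(t)=\theta^h_{s_t}z_h(t).$$

Thus $x_h$ is a closed-loop trajectory of $\theta^h$ and $\pi^h$ under a word in $\mathcal S[H]$, and (2) gives $\|x_h(H)\|\le\kappa\lambda_0^H\|\xi\|$.

The remaining hypotheses have total coefficient at most $2\beta$ and satisfy $\|x_h(H)\|\le\kappa L^H\|\xi\|$. Substituting into $x(H)=\sum_hp_hx_h(H)$ gives (12). ∎

*Proof of Lemma 4.* Let $L\ge1$ bound the norms $\|\theta_i\|$. By Definition 1, there are a controller and an integer $H\ge1$ such that, without disturbances, $\|x(H)\|<r^H$ for all $\|x(0)\|\le1$ and $\sigma\in\mathcal S$.

Fix $\xi$ with $\|\xi\|\le1$. The state histories generated from $\xi$ by this controller and the words in $\mathcal S[H]$ form a finite tree. Each node has a nominal state, and each node of depth less than $H$ has a nominal input. Distinct children of a node have distinct states. Choose $\gamma>0$ such that the states of siblings are at least $4\gamma$ apart and all terminal states have norm at most $r^H-\gamma$. Then choose $\eta_\xi>0$ with $(3L)^H\eta_\xi<\gamma$.

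We turn each node of depth less than $H$ into a table entry. Its input is a rational vector within $\eta_\xi$ of the nominal input. Its subtable lists the entries of its children, and is empty for nodes of depth $H-1$. A non-root node with state $\bar x$ gets a rational ball between $\mathbb B(\bar x,\gamma)$ and $\mathbb B(\bar x,2\gamma)$, so the balls of siblings are disjoint. The root gets a rational ball $O_\xi$ with $\xi\in O_\xi\subset\mathbb B(\xi,\eta_\xi)$.

Run the root entry from any $x(0)\in O_\xi$, with a word $s\in\mathcal S[H]$ and disturbances bounded by $\eta_\xi$. Let $\bar x$ be the nominal trajectory for $\xi$ and $s$, and put $\Delta_t:=\|x(t)-\bar x(t)\|$. As long as the selected entries follow this trajectory,

$$\Delta_{t+1}\le L(\Delta_t+\eta_\xi)+\eta_\xi.$$

This gives $\Delta_t\le(3L)^t\eta_\xi<\gamma$, which in turn forces the correct entry to be selected at time $t$. By induction $\Delta_H<\gamma$, and so $\|x(H)\|\le r^H$.

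Finitely many of the balls $O_\xi$ cover the closed unit ball. Their root entries form the required table, with $\eta$ the least of the corresponding $\eta_\xi$. ∎

*Proof of Lemma 5.* Condition on the history before the block. This fixes $\xi$, $j$, $\mathcal L$ and the mode word of the block. By (9), each $v(t)$ has a density given the earlier inputs. Hence $(v(0),\dots,v(j-1))$ has a joint density.

The state $x(t)$ is a fixed affine function of $v(0),\dots,v(t-1)$. At the end of the first constant interval this function is onto $\mathbb R^n$, because the coefficients of the last $n$ inputs form a controllability matrix. If it is onto at time $t$, then $\zeta(t)$ is an onto affine function of $v(0),\dots,v(t)$. So is $x(t+1)$, since a controllable matrix $\bar\theta_l$ has rank $n$.

Surjective affine maps preserve the existence of a density. Therefore $\zeta(t)$ has a density for each $t\in[t_0,t_0+n]$, and so does

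$$\chi:=(x(t_0),v(t_0),\dots,v(t_0+n)).$$

For $\alpha\ne\bar\theta_i$, the equality $\alpha\zeta(t)=x(t+1)$ places $\zeta(t)$ in the proper subspace $\ker(\alpha-\bar\theta_i)$. This has probability zero, and $\mathcal L$ is finite. This proves (a).

The determinant of $[\zeta(t_0)\ \cdots\ \zeta(t_0+n)]$ is a polynomial in $\chi$. Write $\bar\theta_i=[A\ b]$. For $x(t_0)=0$ and inputs $1,0,\dots,0$, the columns are

$$(0,1),\ (b,0),\ (Ab,0),\ \dots,\ (A^{n-1}b,0).$$

These are independent by controllability. So the polynomial is not identically zero, and it vanishes with probability zero. This proves (b). ∎
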